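# A short consistency proof for heterogeneous graphical models with binary data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the joint estimator of Guo, Cheng, Levina, Michailidis and Zhu for several Ising models with partly shared edges, and give a short, self-contained proof of its consistency in parameter estimation and structure selection. The criterion is maximized over one convex neighborhood of the truth. A single first-order inequality, used twice, then gives the zero pattern, the rate and local optimality. The argument needs a weaker sample size condition than the original and no upper eigenvalue bound. One of the original hypotheses must be imposed on a sum over categories, which is how the original proof uses it. An example shows that the result is false otherwise.

## 1. Introduction

Sparse Markov networks are widely used to describe dependence among binary variables, such as the votes of legislators. They are usually fitted by penalized logistic regression or pseudo-likelihood [Höfling and Tibshirani (2009), Ravikumar, Wainwright and Lafferty (2010), Xue, Zou and Cai (2012)]. For data that fall into several related categories, Guo et al. (2015) proposed fitting all the networks together under a square-root group penalty. The penalty originates in regression [Huang et al. (2009), Zhou and Zhu (2010)] and had been applied to Gaussian networks by Guo et al. (2011). The main theoretical result of Guo et al. (2015) is that their criterion has a local maximizer that recovers every network and converges at rate $\sqrt{q(\log p)/n}$. Here $p$ counts nodes, $q$ edges and $n$ observations.

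Results of this kind are commonly proved by the primal–dual witness method [Wainwright (2009), Ravikumar, Wainwright and Lafferty (2010)]. One transfers the eigenvalue and incoherence conditions from the population Hessian to the sample Hessian, analyzes a problem restricted to the true edges, and verifies that its solution also solves the full problem. Li et al. (2014) give a general version for convex criteria, with conditions placed on the sample Hessian. Nonconvex penalties need a further argument, since a stationary point need not be a local optimum [Loh and Wainwright (2017)]. The proof in Guo et al. (2015) follows the witness route through four propositions and three lemmas. For the lemmas and the transfer step it refers to Guo et al. (2010).

The aim of this paper is a proof with no restricted problem, no sample versions of the conditions and no sufficiency argument for stationary points. We maximize the original criterion over a full-dimensional convex set that is preserved by projection onto the true edges, the projection being orthogonal for the population Hessian. Moving the maximizer toward its projection shows that it has no false edges. Moving it toward the truth gives the rate and shows that it is an interior point. The only probabilistic tool is Hoeffding's inequality.

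Several ingredients are borrowed. The projection argument is that of van de Geer and Bühlmann (2009, Lemmas 6.1 and 6.2) for the noiseless lasso, and entrywise approximation of Gram matrices appears in the same paper. The bound on the logistic remainder uses the self-concordance idea of Bach (2010). First-order inequalities at constrained optima of nonconvex criteria are used by Loh and Wainwright (2015), and localization to a shrinking set is standard [Fan and Li (2001), Rothman et al. (2008)]. Our contribution is the choice of a neighborhood on which these ideas give the whole result at once.

Section 2 sets out the model and the conditions, including one necessary correction. Section 3 states and proves the theorems. Section 4, which the proof does not use, examines the uncorrected condition, and Section 5 concludes.

## 2. Model and regularity conditions

### 2.1. Problem setup

As in the asymptotic analysis of Guo et al. (2015), the model has no main effects. For $k=1,\ldots,K$, we observe $n_k$ independent vectors $x_i^{(k)}\in\{0,1\}^p$ with mass function proportional to $\exp(\sum_{j<j'}\bar\theta^{(k)}_{jj'}x_jx_{j'})$. Parameter vectors are indexed by unordered pairs $e=\{j,j'\}$. Let $\mathcal X_i^{(k)}$ be the $p\times\binom p2$ zero–one matrix defined by
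$$(\mathcal X_i^{(k)}\theta)_j=\sum_{j'\ne j}\theta_{jj'}x^{(k)}_{ij'}.$$
The log pseudo-likelihood of category $k$ is
$$l_k(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}\sum_{j=1}^p\Big[x^{(k)}_{ij}(\mathcal X_i^{(k)}\theta)_j-\log\big\{1+\exp\big((\mathcal X_i^{(k)}\theta)_j\big)\big\}\Big],$$
and the joint criterion is
$$F(\theta^{(1)},\ldots,\theta^{(K)})=\sum_{k=1}^Kl_k(\theta^{(k)})-\lambda\sum_e\Big(\sum_{k=1}^K|\theta_e^{(k)}|\Big)^{1/2}.$$

Let $S_k$ be the support of $\bar\theta^{(k)}$, and put $S_\cap=\bigcap_kS_k$, $S_\cup=\bigcup_kS_k$ and $q=|S_\cup|$. We assume $q\ge1$, since for $q=0$ the infinite slope of the penalty makes the truth a local maximizer. The matrix $Q^{(k)}=-\mathrm E\,\nabla^2l_k(\bar\theta^{(k)})$ is positive semidefinite. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

Guo et al. (2015) use $n$ as a within-category sample size without defining it, and we take $n=\min_kn_k$. As in their paper, $p,n\to\infty$ and $\lambda\to0$, while $K$ and all constants stay fixed. We write
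$$\epsilon=\sqrt{(\log p)/n}.$$

### 2.2. Regularity conditions

We assume the following for every $k$.

**(A) Signal bounds.** For positive constants $\gamma_{\min}$ and $\gamma_{\max}$:

- (i) $|\bar\theta^{(k)}_e|\ge\gamma_{\min}$ for all $e\in S_k$;
- (ii) $\sum_{k'}|\bar\theta_e^{(k')}|\le\gamma_{\max}$ for all $e\notin S_\cap$.

**(B) Dependency.** The eigenvalues of $Q^{(k)}_{S_kS_k}$ are at least a constant $\tau_{\min}>0$.

**(C) Incoherence.** For a constant $\tau$ with $0<1-\tau<\sqrt{\gamma_{\min}/(4\gamma_{\max})}$,
$$\big\|Q^{(k)}_{S_k^cS_k}(Q^{(k)}_{S_kS_k})^{-1}\big\|_\infty\le1-\tau.$$

These differ from the conditions of Guo et al. (2015) in two places. First, we omit their upper bound on the eigenvalues of $\mathrm E[\mathcal X_i^{(k)\mathsf T}\mathcal X_i^{(k)}]_{S_kS_k}$. Second, their printed version of (A)(ii) bounds each term by $\gamma_{\max}$, whereas the proof of their Proposition 5 bounds the sum by $\gamma_{\max}$. We state the condition that their proof uses. Section 4 shows that the result is false under the printed one.

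## 3. Asymptotic properties

**Theorem 1 (Parameter estimation).** *Let (A)–(C) hold, let $q^2\log p=o(n)$, and let $\lambda=C_\lambda\epsilon$ for any constant $C_\lambda>(8-4\tau)\sqrt{\gamma_{\min}}/(1-\tau)$. With probability tending to one, $F$ has a local maximizer $\{\hat\theta^{(k)}\}_{k=1}^K$ with*
$$\sum_{k=1}^K\|\hat\theta^{(k)}-\bar\theta^{(k)}\|_2\le M\sqrt{\frac{q\log p}{n}},\qquad M=\frac{KC_\lambda}{2\tau_{\min}\sqrt{\gamma_{\min}}}\cdot\frac{3-2\tau}{2-\tau}.$$

**Theorem 2 (Structure selection).** *With probability tending to one, the same maximizer has $\hat\theta^{(k)}_e\ne0$ exactly when $e\in S_k$, for every $k$.*

Guo et al. (2015) assume $n/q^3>(4/C)\log p$ for a constant $C$. This gives $(q\epsilon)^3\le C\epsilon/4\to0$, so it implies our sample size condition. The range of $C_\lambda$ is theirs, and $M$ is a quarter of their lower bound for it.

Part I states two propositions and deduces the theorems from them. Part II proves the propositions. Throughout, $n$ is large and $o(1)$ denotes deterministic sequences tending to zero. When $k$ is fixed we write $Q$, $S$, $l$ and $\bar\theta$ without it.

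### Part I: Propositions and proof of the theorems

The first proposition linearizes the score using the population Hessian.

**Proposition 1.** *With probability tending to one, for every $k$ and every $\delta$ with $\|\delta\|_1\le1/2$,*
$$\|\nabla l(\bar\theta)\|_\infty\le(2+o(1))\epsilon,\tag{3.1}$$
$$\|\nabla l(\bar\theta+\delta)-\nabla l(\bar\theta)+Q\delta\|_\infty\le\delta^{\mathsf T}Q\delta+2\epsilon\|\delta\|_1.\tag{3.2}$$

Put $r=\sqrt{q\epsilon}$, which tends to zero, and define the closed convex set
$$N_k=\{\delta:\ \delta^{\mathsf T}Q\delta\le r\epsilon,\ \ \|\delta_{S^c}\|_1\le r\}.$$
Split any $\delta$ as $u+h$, where $h_{S^c}=\delta_{S^c}$ and $h_S=-Q_{SS}^{-1}Q_{SS^c}\delta_{S^c}$. Then $u$ is supported on $S$ and $(Qh)_S=0$, so $h^{\mathsf T}Qu=0$. This orthogonality and (C) give
$$u^{\mathsf T}Qu\le\delta^{\mathsf T}Q\delta,\qquad h^{\mathsf T}Q\delta\ge0,\qquad\|h_S\|_1\le(1-\tau)\|\delta_{S^c}\|_1.\tag{3.3}$$
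Thus $\delta\in N_k$ implies $u\in N_k$ and, by (B),
$$\|\delta\|_1\le\sqrt q\,\|u\|_2+\|h\|_1\le\sqrt{r^3/\tau_{\min}}+(2-\tau)r=o(1).\tag{3.4}$$
In particular $N_k$ is compact.

Let $\{\hat\theta^{(k)}\}$ maximize $F$ subject to $\hat\theta^{(k)}-\bar\theta^{(k)}\in N_k$ for all $k$. By (3.4) and (A)(i), $\hat\theta^{(k)}_e\neq0$ for all $e\in S_k$. The second proposition is the first-order condition at this point. It involves the constants
$$a=\frac{C_\lambda}{2\sqrt{\gamma_{\min}}}+2,\qquad b=\frac{C_\lambda}{2\sqrt{\gamma_{\max}}}-2.$$

**Proposition 2.** *Fix $k$ and let $\delta=\hat\theta^{(k)}-\bar\theta^{(k)}$. On the event of Proposition 1, for every $z\in N_k$ supported on $S$, the vector $v=\delta-z$ satisfies*
$$v^{\mathsf T}Q\delta+(b-o(1))\,\epsilon\|v_{S^c}\|_1\le(a+o(1))\,\epsilon\|v_S\|_1.\tag{3.5}$$

**Proof of Theorems 1 and 2.** By (C), $\gamma_{\max}^{-1/2}>2(1-\tau)\gamma_{\min}^{-1/2}$. Together with the lower bound on $C_\lambda$, this gives
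$$b-(1-\tau)a>\frac{(1-\tau)C_\lambda}{2\sqrt{\gamma_{\min}}}-2(2-\tau)>0.\tag{3.6}$$
The last inequality is equivalent to $Ka/\tau_{\min}<M$. We now apply Proposition 2 twice for each $k$.

First take $z=u$, so that $v=h$. By (3.3) and (3.5),
$$\{b-(1-\tau)a-o(1)\}\,\|\delta_{S^c}\|_1\le0.$$
Hence $\delta_{S^c}=0$, and the support of $\hat\theta^{(k)}$ is exactly $S_k$.

Next take $z=0$, so that $v=\delta$. Since $\delta$ is supported on $S$, (B) and (3.5) give
$$\tau_{\min}\|\delta\|_2^2\le\delta^{\mathsf T}Q\delta\le(a+o(1))\,\epsilon\sqrt q\,\|\delta\|_2.$$
Thus $\|\delta\|_2\le(a+o(1))\epsilon\sqrt q/\tau_{\min}$, and summing over $k$ gives the stated rate.

The last display also yields $\delta^{\mathsf T}Q\delta=O(q\epsilon^2)=O(r^2\epsilon)$, which is less than $r\epsilon$. Both inequalities defining $N_k$ are therefore strict, for every $k$. So $\{\hat\theta^{(k)}\}$ is an interior point of the set over which it maximizes $F$, and is a local maximizer of $F$. ∎

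### Part II: Proofs of the propositions

We use the inequality of Hoeffding (1963). An average of $m$ independent variables, each confined to an interval of length $L$, deviates from its mean by more than $t$ with probability at most $2\exp(-2mt^2/L^2)$.

**Proof of Proposition 1.** Let $\sigma(t)=1/\{1+\exp(-t)\}$, applied coordinatewise to vectors, and let $\eta_i=\mathcal X_i\bar\theta$. Then
$$\nabla l(\theta)=\frac1{n_k}\sum_i\mathcal X_i^{\mathsf T}\{x_i-\sigma(\mathcal X_i\theta)\},\qquad \hat Q:=-\nabla^2l(\bar\theta)=\frac1{n_k}\sum_i\mathcal X_i^{\mathsf T}\operatorname{diag}\{\sigma'(\eta_i)\}\mathcal X_i.$$

Coordinate $\{j,j'\}$ of $\nabla l(\bar\theta)$ equals $T_{jj'}+T_{j'j}$, where $T_{jj'}=n_k^{-1}\sum_ix_{ij'}\{x_{ij}-\sigma(\eta_{ij})\}$. Given the data at all nodes other than $j$, the terms of $T_{jj'}$ are independent, centered and confined to intervals of length one. Hence
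$$\mathrm P(|T_{jj'}|>\epsilon+n^{-1/2})\le2p^{-2}\exp(-4\sqrt{\log p}).$$
Since $n^{-1/2}=o(\epsilon)$, a union bound proves (3.1).

Each column of $\mathcal X_i$ contains at most two ones, and $\sigma'\le1/4$. Each entry of $\hat Q$ is therefore an average of independent variables in $[0,1/2]$. With probability at least $1-2Kp^4p^{-8}$, all entries of $\hat Q-Q$ are at most $\epsilon$ in absolute value, for all $k$.

From $|\sigma''|\le\sigma'$ we get $|\sigma''(t+s)|\le\sigma'(t+s)\le\exp(|s|)\sigma'(t)$. Taylor's formula then gives
$$|\sigma(t+s)-\sigma(t)-\sigma'(t)s|\le\sigma'(t)s^2\qquad\text{for }|s|\le1/2.$$
Apply this with $t=\eta_{ij}$ and $s=(\mathcal X_i\delta)_j$, noting that $|s|\le\|\delta\|_1$. Because $\mathcal X_i$ has zero–one entries,
$$\|\nabla l(\bar\theta+\delta)-\nabla l(\bar\theta)+\hat Q\delta\|_\infty\le\frac1{n_k}\sum_{i,j}\sigma'(\eta_{ij})(\mathcal X_i\delta)_j^2=\delta^{\mathsf T}\hat Q\delta.$$
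Replacing $\hat Q$ by $Q$ changes the left side by at most $\epsilon\|\delta\|_1$ and the right side by at most $\epsilon\|\delta\|_1^2$. This proves (3.2). ∎

**Proof of Proposition 2.** Replace $\hat\theta^{(k)}$ by $\hat\theta^{(k)}-tv$, leaving the other categories fixed. This is feasible for $0\le t\le1$ because $N_k$ is convex. Only nonzero coordinates of $\hat\theta^{(k)}$ move, since $\hat\theta^{(k)}_e\ne0$ on $S$ and $v_e=\hat\theta_e^{(k)}$ off $S$. So $F$ is differentiable in $t$ at zero, and its derivative is nonpositive:
$$\sum_{e:\,v_e\ne0}w_e\operatorname{sgn}(\hat\theta^{(k)}_e)\,v_e\le v^{\mathsf T}\nabla l(\bar\theta+\delta),\qquad w_e=\frac\lambda2\Big(\sum_{k'}|\hat\theta_e^{(k')}|\Big)^{-1/2}.\tag{3.7}$$

By (A) and (3.4), $w_e\le\lambda/(2\sqrt{\gamma_{\min}-o(1)})$ on $S$ and $w_e\ge\lambda/(2\sqrt{\gamma_{\max}+o(1)})$ off $S$. The terms off $S$ equal $w_e|v_e|$, so the left side of (3.7) is at least
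$$\frac{\lambda\|v_{S^c}\|_1}{2\sqrt{\gamma_{\max}+o(1)}}-\frac{\lambda\|v_S\|_1}{2\sqrt{\gamma_{\min}-o(1)}}.$$
By Proposition 1, (3.4) and $\delta^{\mathsf T}Q\delta\le r\epsilon$, the right side is at most $-v^{\mathsf T}Q\delta+(2+o(1))\epsilon\|v\|_1$. Rearranging gives (3.5). ∎

## 4. Analysis of the entrywise condition

In this section (A)(ii) is replaced by the version printed in Guo et al. (2015):
$$|\bar\theta_e^{(k)}|\le\gamma_{\max}\qquad\text{for all }k\text{ and all }e\notin S_\cap.\tag{4.1}$$

### 4.1. Cases covered by the same proof

For $K\le2$ the two versions coincide. For larger $K$, the sum in (A)(ii) is at most $(K-1)\gamma_{\max}$, and we use this value in the definition of $b$. The proof then applies whenever
$$b-(1-\tau)a=\frac{C_\lambda}2\bigg\{\frac1{\sqrt{(K-1)\gamma_{\max}}}-\frac{1-\tau}{\sqrt{\gamma_{\min}}}\bigg\}-2(2-\tau)>0.$$
For $K\le5$ the expression in braces is positive by (C), so both theorems hold for all sufficiently large $C_\lambda$. For $K=3$ it suffices to multiply the stated lower bound on $C_\lambda$ by $1+\sqrt2$.

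If $K=3$ and $q\le p^{1/3}$, no increase is needed. Under the original sample size condition, this includes every case with $n\le p$. Indeed, $w_e/\epsilon\to\infty$ uniformly off $S_\cup$, so the constant in (3.1) matters only on $S_\cup$. There it can be lowered to $0.82$, because $q\,\mathrm P(|T_{jj'}|>0.41\epsilon)\le2qp^{-0.336}\to0$. With $0.82$ in place of the additive constant $2$ in $a$ and $b$, we obtain
$$b-(1-\tau)a>\{2(\sqrt2-1)-0.82\}(2-\tau)>0.$$

### 4.2. A counterexample

**Proposition 3.** *For every $K\ge4$, there are models and a constant $C_\lambda$ satisfying all the printed hypotheses of Guo et al. (2015) with the following property. For any constant $M$, the probability that some local maximizer satisfies the conclusions of both theorems tends to zero. For $K\ge6$ this holds for every $C_\lambda>0$.*

**Proof.** Split the $p$ nodes into $p/4$ blocks, with nodes labeled $1,2,3,4$ within each block. In every block, category 1 has the edges $f=\{1,2\}$ and $f'=\{3,4\}$. All other categories have the edges $e=\{1,3\}$ and $\{2,4\}$. Every edge has weight $-\gamma$, and $n_k=n=p^4$. Since $q=p$, the original sample size condition holds. Each variable has mean
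$$\mu=\frac{1+\exp(-\gamma)}{3+\exp(-\gamma)}<\frac12,$$
and we take $\gamma>0$ small enough that $\mu>0.48$.

Put $\beta=\mu\sigma'(-\gamma)$. In each category, $Q_{SS}=2\beta I$ and $\mathrm E[\mathcal X_i^{\mathsf T}\mathcal X_i]_{SS}=2\mu I$. A nonedge meets exactly two edges, so its row of $Q_{S^cS}$ has two nonzero entries, both equal to $\mu\beta$. All the printed regularity conditions therefore hold with $\gamma_{\min}=\gamma_{\max}=\gamma$ and $1-\tau=\mu$.

Work on the event of Proposition 1, and suppose that a local maximizer satisfies both conclusions. Let $g=\nabla l_1(\hat\theta^{(1)})$ and $c=C_\lambda/(2\sqrt\gamma)$. Optimality in single coordinates gives, uniformly over blocks,
$$g_f=-(c+o(1))\epsilon,\qquad g_{f'}=-(c+o(1))\epsilon,\qquad|g_e|\le\big(c/\sqrt{K-1}+o(1)\big)\epsilon.$$

For a given block, let $h$ have entries $1,-\mu/2,-\mu/2$ at $e,f,f'$ and zeros elsewhere, so that $(Q^{(1)}h)_{S_1}=0$. The error $\delta=\hat\theta^{(1)}-\bar\theta^{(1)}$ is supported on $S_1$, so $h^{\mathsf T}Q^{(1)}\delta=0$. The assumed rate makes the right side of (3.2) of order $q\epsilon^2=o(\epsilon)$. Hence, in every block,
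$$Z:=h^{\mathsf T}\nabla l_1(\bar\theta^{(1)})=h^{\mathsf T}g+o(\epsilon)\ge\Big\{c\Big(\mu-\frac1{\sqrt{K-1}}\Big)-o(1)\Big\}\epsilon.\tag{4.2}$$
The variables $Z$ of different blocks are independent. Each is an average of $n$ independent, bounded, centered terms whose common law depends only on $\gamma$.

If $K\ge6$, then $\mu>1/\sqrt{K-1}$, whereas $Z=O_P(n^{-1/2})=o_P(\epsilon)$. So (4.2) fails in the first block with probability tending to one.

If $K$ is 4 or 5, take $C_\lambda=14\sqrt\gamma$. This is admissible because $(8-4\tau)/(1-\tau)=4(1+\mu)/\mu<14$. Now (4.2) requires $Z\ge-0.69\epsilon$ in every block. At $\gamma=0$, with $y_j=x_j-1/2$, a term of $Z$ equals
$$2y_1y_3-\tfrac12(y_1y_2+y_3y_4)+\tfrac38(y_1+y_3)-\tfrac18(y_2+y_4),$$
which has variance $23/64$. By continuity, the variance exceeds $1/4$ for small $\gamma$. By the Berry–Esseen theorem [Feller (1971), Section XVI.5], the distribution function of the standardized $Z$ is uniformly within $O(n^{-1/2})$ of the standard normal one, $\Phi$. Thus, for large $p$,
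$$\mathrm P(Z<-0.69\epsilon)\ge\Phi(-1.38\sqrt{\log p})-O(p^{-2})\ge p^{-0.96}.$$
All blocks therefore satisfy (4.2) with probability at most $(1-p^{-0.96})^{p/4}\to0$. ∎

## 5. Concluding remarks

We have derived both consistency properties of the joint estimator from one linearization of the score and one first-order inequality. The sample Hessian is never inverted, which is why $q^2\log p=o(n)$ suffices. The Taylor remainder is controlled by the same quadratic form that defines the neighborhood, which is why no upper eigenvalue bound is needed. As in Guo et al. (2015), the theorems concern the existence of a good local maximizer and not the output of a particular algorithm.

Under (A)(ii), the theorems hold for every $K$ and the full original range of $C_\lambda$. Under the entrywise condition (4.1), their conjunction is false in general, and we leave two questions unsettled. One is whether the original lower bound on $C_\lambda$ suffices when $K=3$ and $q>p^{1/3}$. The other is whether the rate alone survives when $K\ge4$ and Section 4.1 does not apply.
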